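# Predicting Gapped Ground State Properties: Provable Neural Network Training and Optimal Sample Scaling in the System Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical machine learning can predict ground state properties throughout a gapped phase of a geometrically local $n$-qubit Hamiltonian. The existing guarantee for neural networks, due to Wanner et al. [4], assumes that training succeeds. We prove that it does, for their architecture with known geometry, a suitable random initialization and a quadratic penalty. Full-batch gradient descent on all weights reaches prediction error $\epsilon$ for any data distribution and an unknown observable. The width is $2^{\mathrm{polylog}(1/\epsilon)}$, and the numbers of samples and of gradient steps are $(1+D)\,2^{\mathrm{polylog}(1/\epsilon)}$. Here $D$ is the relative entropy between the Pauli coefficients of the observable and the initialization of the last layer. A uniform initialization gives $D\le\log n+\mathcal O(1)$, and $D=\mathcal O(1)$ for observables spread evenly over the lattice. With a fixed whitening layer and truncated outputs, $\mathcal O(D/\epsilon^{10})+2^{\mathrm{polylog}(1/\epsilon)}$ samples suffice. We also show that, for fixed small $\epsilon$ and labels accurate to $\epsilon$, no algorithm improves on the linear dependence on $D$ in the worst case. In particular, the size-independent sample complexity stated in [4] for unknown observables is unattainable. Kernel methods that do not know the observable need $\Omega(n)$ samples.

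## I. Introduction

Computing ground states is hard, but examples can make the task easier. Huang et al. [1] showed that a classical learner, given data from some Hamiltonians in a gapped phase, can predict properties of the others using $n^{\mathcal O(1/\epsilon)}$ samples. For known geometry, Lewis et al. [2] and Onorati et al. [3] reduced this to $\log(n)\,2^{\mathrm{polylog}(1/\epsilon)}$. These guarantees concern convex regression or local averaging. In applications, including recent ones with data from quantum hardware [5], the model is often a neural network.

Wanner et al. [4] took two further steps. They removed the factor $\log n$ when the observable is known in advance, using ridge regression. They also proposed a network that adds up the outputs of many local subnetworks, and found numerically that it outperforms the regression of [2]. For this network they state a sample complexity independent of $n$, even for an unknown observable. That statement requires a smooth product distribution and bounded mixed derivatives of the Hamiltonian. It also assumes that training ends with a small objective and bounded weights. Proving convergence is the first open problem of [4], which also notes that the improved sample complexities come without lower bounds. We address both points.

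**Question 1.** *Does gradient descent actually find a neural network that predicts ground state properties?*

**Question 2.** *How must the amount of data grow with the system size, and does a trained network achieve this growth?*

Both answers involve one quantity. Write the observable as $O=\sum_P\alpha_PP$ and put $p_P=|\alpha_P|/\|\alpha\|_1$. Initialize the last layer of the network at $w_P=\sqrt{\pi_P}$, where $\pi$ is a probability vector. Define

$$D=\sum_P p_P\log\frac{p_P}{\pi_P}. \tag{1}$$

**Theorem 1 (Informal).** *Consider a gapped, geometrically local family with known geometry, and data from an arbitrary distribution. With a suitable initialization and quadratic penalty, gradient descent trains the network of [4], at a width independent of $n$, to prediction error $\epsilon$ from $(1+D)\,2^{\mathrm{polylog}(1/\epsilon)}$ samples. With whitening and truncation, $D\,\mathrm{poly}(1/\epsilon)+2^{\mathrm{polylog}(1/\epsilon)}$ samples suffice.*

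There are three cases of particular interest.

- If $O$ is known, choose $\pi=p$. Then $D=0$, and the network matches the constant sample complexity of ridge regression in [4].
- If nothing is known about $O$, choose $\pi$ uniform. Then $D\le\log n+\mathcal O(1)$. The whitened network replaces the quasipolynomial coefficient of $\log n$ in [2] by a polynomial one.
- If $O$ is unknown but $p_P=\mathcal O(1/n)$, the same uniform choice gives $D=\mathcal O(1)$. This includes the lattice average of any traceless local operator.

**Theorem 2 (Informal).** *Let the labels be accurate to a small $\epsilon$, and let $D$ lie between a large constant and $\log(\epsilon n)$. In the worst case over distributions and observables, every algorithm needs $\Omega\big(D/(\epsilon\log(1/\epsilon))\big)$ samples. For an unknown observable and the uniform distribution, every algorithm needs $\Omega(\log n)$ samples and every kernel method needs $\Omega(n)$.*

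At fixed accuracy, the sample complexity for an unknown observable is therefore $\Theta(\log n)$, and gradient descent attains it. This contradicts Theorem 5 of [4]. Section III B gives an explicit counterexample.

The bound for kernel methods explains the main difficulty. The usual way to prove that a wide network can be trained is to show that it behaves like its tangent kernel [6, 7], and here that would cost $\Omega(n)$ samples. We have to follow a nonconvex process in which the network selects the relevant subnetworks.

Several parts of our argument have precedents. Relative entropy bounds are classical for exponentiated gradient [8], and gradient descent imitates that algorithm when each coefficient is separately parameterized by squares of scalars [9, 10]. In our network one scalar multiplies a whole vector of weights. Li et al. [11] showed that such grouped dynamics is not a mirror descent, and analyzed it under incoherence assumptions on the data. The link between quadratic penalties on products and sparsity is known [12, 13]. So are additive rates for convex estimators of sparse additive models [15, 16], which motivated our whitening step. Our main new ingredient is Theorem 5, a convergence bound that holds for every data set and sees the number of subnetworks only through $D$.

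## II. Preliminaries

### A. Problem statement

We work in the setting of [2, 4]. The $n$ qubits lie on a lattice of fixed dimension $d$, and

$$H(x)=\sum_j h_j(\vec x_j),\qquad x\in[-1,1]^m .$$

Each term acts within a ball of constant radius and depends smoothly on its own constant number of coordinates $\vec x_j$. The terms and their first directional derivatives have norm at most one, and each qubit meets $\mathcal O(1)$ terms. The spectral gap is at least a positive constant for all $x$. We write $\rho(x)$ for the normalized projector onto the ground space.

Let $S^{(\mathrm{geo})}$ be the set of geometrically local Pauli operators, of size $M=\Theta(n)$. The target function is

$$f_*(x)=\operatorname{tr}(O\rho(x)),\qquad O=\sum_{P\in S^{(\mathrm{geo})}}\alpha_PP\ne0,\qquad \|O\|_\infty\le1 .$$

The learner receives pairs $(x_\ell,y_\ell)$, $\ell=1,\dots,N$. The inputs are independent draws from an arbitrary distribution $\mathcal D$. The labels are arbitrary subject to $|y_\ell-f_*(x_\ell)|\le\epsilon$. After truncating them we may assume $|y_\ell|\le1$. The goal is a predictor $\hat h$ with

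$$\mathbb E_{x\sim\mathcal D}\,|\hat h(x)-f_*(x)|^2\le\epsilon . \tag{2}$$

The learner knows the geometry and the constants above. It does not need to know the $h_j$, $O$ or $\mathcal D$.

We write $\langle f,g\rangle_N=\frac1N\sum_\ell f(x_\ell)g(x_\ell)$, with norm $\|\cdot\|_N$. Vectors of weights carry the Euclidean norm. The truncation of $z$ to $[-K,K]$ is $[z]_K$.

### B. Review of previous algorithms

For a radius $\delta_1$, let $I_P$ be the set of coordinates of the terms within distance $\delta_1$ of $P$, and let $\tilde m=\max_P|I_P|$. Let $\chi_P(x)$ be $x$ with all coordinates outside $I_P$ set to zero, and put

$$\tau_P(x)=\operatorname{tr}\big(P\rho(\chi_P(x))\big).$$

We regard $\tau_P$ as a function on $[-1,1]^{\tilde m}$, padding its input with zeros when necessary.

**Lemma 1 (Lewis et al. [2]).** *There are constants $A,C_1\ge1$, independent of $n$, with the following properties.*

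*(a) $\|\alpha\|_1\le A$.*

*(b) For $0<\epsilon<1/e$ there is $\delta_1=\mathcal O(\log^2(1/\epsilon))$ such that $|f_*(x)-\sum_P\alpha_P\tau_P(x)|\le\epsilon/2$ for all $x$. Hence $\tilde m=\mathcal O(\log^{2d}(1/\epsilon))$.*

*(c) All first partial derivatives of $\tau_P$ are bounded by $C_1$.*

Parts (a) and (b) are Corollaries 4 and 2 of [2], also restated in Appendix A of [4]. Part (c) follows from the spectral flow formula [18], which writes $\partial_c\rho$ as a commutator of $\rho$ with an operator of norm $\mathcal O(1)$.

The algorithm of [2] discretizes each patch $I_P$ and runs $\ell_1$-constrained regression on the indicator functions of the cells. The ridge regression of [4] rescales these features by $\sqrt{|\alpha_P|}$. The network of [4] instead fits each $\tau_P$ by a tanh network and combines the results linearly.

## III. Main results

### A. Rigorous guarantees for trained neural networks

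Fix a depth $L\ge1$. For each $P$, let $\phi_P^0$ be the restriction of $x$ to $I_P$, and define hidden layers of width $W$ by

$$\phi_P^k=W^{-1/2}\tanh\big(V_P^k\phi_P^{k-1}+b_P^k\big),\qquad k=1,\dots,L .$$

We collect the hidden weights in $\vartheta_P$ and write $\phi_P(x;\vartheta_P)=\phi_P^L$. Note that $|\phi_P|\le1$. The network is

$$f(x)=\sum_{P\in S^{(\mathrm{geo})}}w_Pf_P(x),\qquad f_P(x)=a_P\cdot S_P\,\phi_P(x;\vartheta_P), \tag{3}$$

where $S_P$ is a fixed symmetric matrix. The trainable weights are $w$ and $\Theta=(a_P,\vartheta_P)_P$. For $L=2$ and $S_P=I$ this is the model of [4], up to fixed affine rescalings and the omission of an output bias.

**Algorithm 1.**

1. *Initialize.* Set $w_P=\sqrt{\pi_P}$ and $a_P=0$. Draw the entries of $V_P^1$ from $\mathcal N(0,\sigma^2)$ and all biases uniformly from $[-R,R]$. For $k\ge2$, draw the entries of $V_P^k$ from $\mathcal N(0,1)$, and redraw the matrix until its operator norm is at most $3\sqrt W$. All draws are independent. Call the result $\Theta^0$.

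2. *Normalize.* In the **plain** version set $S_P=I$. In the **whitened** version set
$$S_P=\Big(\frac1N\sum_\ell\phi_P(x_\ell;\vartheta_P^0)\,\phi_P(x_\ell;\vartheta_P^0)^{\mathsf T}+B^{-2}I\Big)^{-1/2}.$$

3. *Train.* Run $T$ steps of gradient descent on all weights, with one step size $\eta$, on
$$\mathcal L(w,\Theta)=\frac12\|f-y\|_N^2+\frac\lambda2\|w\|^2+4\|\Theta-\Theta^0\|^2 . \tag{4}$$

4. *Predict.* The plain version returns $\hat h=f$. The whitened version returns $\hat h=\big[\sum_Pw_P[f_P]_{K_1w_P}\big]_1$, where $K_1=50/\lambda$.

The hyperparameters are given in Eqs. (6) and (16). In particular, $\sigma$ and $R$ are polynomial in $1/\epsilon$. Penalizing the distance from initialization is a known variant of weight decay [17]. The penalty in (4) plays the role of the $\ell_1$ penalty of [4]: among all ways to split the product $w_Pa_P$, the smallest value of $\frac\lambda2w_P^2+4|a_P|^2$ is $\sqrt{8\lambda}\,|w_P||a_P|$.

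**Theorem 3 (Guarantee for the trained network).** *Assume the setting of Section II A. Let $0<\epsilon\le1/100$, $0<\delta<1/2$ and $\bar D\ge D$. There are hyperparameters, depending only on $\epsilon,\delta,\bar D,L$ and the constants of the problem, with $W=\delta^{-1}2^{\mathrm{polylog}(1/\epsilon)}$, such that Algorithm 1 satisfies (2) with probability at least $1-\delta$ over the data and the initialization. The following resources suffice.*

*(a) For the plain version,*
$$N=\big(1+\bar D+\log(1/\delta)\big)\,2^{\mathrm{polylog}(1/\epsilon)},\qquad T=(1+\bar D)\,2^{\mathrm{polylog}(1/\epsilon)} .$$

*(b) For the whitened version,*
$$N=\mathcal O\Big(\frac{\bar D}{\epsilon^{10}}+\frac{\log(1/\delta)}{\epsilon^2}\Big)+2^{\mathrm{polylog}(1/\epsilon)},\qquad T=\mathcal O\Big(\frac{\bar D}{\epsilon^4}+\frac1{\epsilon^6}\Big).$$

*Training takes $n(1+\bar D)^2\,\mathrm{poly}(1/\delta)\,2^{\mathrm{polylog}(1/\epsilon)}$ arithmetic operations. If $\pi$ is uniform and $\bar D=\log M$, then on the same event (2) also holds for every later iterate.*

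One need not know $D$. Given a data set, choose the largest $\bar D$ that its size permits. The guarantee then covers every observable with $D\le\bar D$.

The proof uses the physics only through Lemma 1, which gives the following extension.

**Corollary 1.** *Theorem 3 holds for every family of states $\rho(x)$ that satisfies parts (b) and (c) of Lemma 1.*

An example is a family of Gibbs states at fixed inverse temperature $\beta$ whose correlations decay exponentially, uniformly in $x$. Part (b) is then the locality estimate of [3], and Duhamel's formula bounds the derivatives in (c) by $2\beta$.

#### 1. Proof ideas for the training guarantee

We first show that the initial hidden layers can already express each $\tau_P$, for suitable output weights $a_P$. The question is whether gradient descent finds the relevant $P$ among the $\Theta(n)$ candidates.

Let $g_P$ be the vector of correlations between the residual $f-y$ and the features of the $P$-th subnetwork. In continuous time the top two layers obey

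$$\dot w_P=-\lambda w_P-g_P\cdot a_P,\qquad \dot a_P=-8a_P-w_Pg_P .$$

The vector $g_P$ depends on all the other subnetworks and can change direction, so $w_P$ need not grow monotonically. But $g_P$ cancels in

$$\frac{d}{dt}\big(w_P^2-|a_P|^2\big)=16|a_P|^2-2\lambda w_P^2 . \tag{5}$$

Without a penalty, $w_P^2-|a_P|^2$ is a familiar conserved quantity [14]. Because our two penalties are very unequal, it is almost monotone.

Since the objective decreases, $g_P$ varies slowly on average. A large and slowly varying $g_P$ keeps $|a_P|/w_P$ away from zero, and (5) then forces exponential growth. As long as the fit is poor, the $p$-average of $|g_P|^2$ is large at most times. So $\sum_Pp_P\log(w_P^2-|a_P|^2)$ grows at a steady average rate. By Jensen's inequality it can grow by at most $D+\log(2/\lambda)$ in total. Hence the fit becomes good after a time linear in $D$.

The same equations control generalization. No $w_P$ grows faster than exponentially. In time $\mathcal O(D)$, the last layer can therefore concentrate only on sets of $\pi$-measure at least $e^{-\mathcal O(D)}$. This replaces $\log n$ by $D$ in the Rademacher complexity.

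### B. Lower bounds

The lower bounds already hold for noninteracting qubits,

$$H(x)=-\frac12\sum_{j=1}^n(Z_j+x_jX_j).$$

The gap is at least one, and $\langle X_j\rangle=\zeta(x_j)$ with $\zeta(t)=t/\sqrt{1+t^2}$. We say that a learner *succeeds* on $O$ if it achieves (2) with probability at least $1/2$, however the admissible labels are chosen.

**Theorem 4 (Lower bounds).** *Let $0<\epsilon\le1/100$ and $k=\lfloor1/(20\epsilon)\rfloor$, and let $\pi$ be uniform.*

*(a) For every integer $J$ with $64\le J\le n/k$, there are a distribution $\mathcal D$ and a set of observables, all with $D\le\log J+\mathcal O(1)$, such that a learner that succeeds on all of them needs*
$$N\ge\frac{k\log J}{6\log(2/\epsilon)} .$$
*This holds even if the learner knows $H$ and $\mathcal D$ and chooses its inputs adaptively. For $J=\lfloor n/k\rfloor$, the distribution $\mathcal D$ is uniform.*

*(b) Let $\mathcal D$ be uniform. Suppose the learner's output lies in a subspace of $L^2(\mathcal D)$ of dimension at most $N$, chosen without using the labels or the observable. If it succeeds on $X_1,\dots,X_n$, then $N\ge n/3$.*

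Part (a) covers low-discrepancy training sets, since the inputs may be chosen. Part (b) covers kernel regression with any kernel chosen independently of $O$, including the tangent kernel of (3) at initialization.

**Comparison with Theorem 5 of [4].** That theorem asserts that a network with small objective and bounded weights has small prediction error, for some $N$ independent of $n$. Fix $N$ and $\epsilon\le1/100$, and take $O=X_1$ with uniform inputs and exact labels. With probability at least $1-(1-(\epsilon/2)^N)^{n-1}$, which tends to one, some coordinate $j\ne1$ is within $\epsilon$ of the first coordinate in all $N$ samples.

Now set $w_{X_j}=1$ and all other $w_P=0$, and let the corresponding subnetwork approximate $\zeta(x_j)$ to within $\epsilon$. Its weights do not depend on $n$. The mean squared training error is at most $4\epsilon^2$ and $\|w\|_1=1$, so the hypotheses of that theorem hold. Yet the prediction error is at least $(\sqrt{2v}-\epsilon)^2>0.4$, where $v=\mathbb E\,\zeta(x_1)^2=0.2146\ldots$.

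The proof in [4] bounds a $w$-weighted sum of discrepancies as though $w$ were independent of the sample. The ridge regression theorem of [4], for known observables, is not affected.

## IV. Discussion

We have shown that gradient descent trains a neural network to predict gapped ground state properties under an arbitrary data distribution. At fixed accuracy, the growth of its sample complexity with the system size is optimal. That growth measures the cost of locating the observable, and it disappears when the observable is known or evenly spread.

The result has limitations. We analyze full-batch gradient descent with the penalty (4), whereas [4] proposes Adam with an $\ell_1$ penalty. Our hidden layers are trained but remain near their initial values, so the selection of features takes place in the top two layers. The width and the additive term in Theorem 3(b) are still quasipolynomial in $1/\epsilon$. Finally, the coefficient of $D$ is $\epsilon^{-10}$ in the upper bound and nearly $\epsilon^{-1}$ in the lower bound. It would be interesting to close this gap, and to learn whether larger motion of the hidden layers reduces the additive term.

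# Appendices

Appendix A studies the network at initialization, and Appendix B proves convergence of training. Appendix C bounds the prediction error and completes the proof of Theorem 3. Appendix D proves Theorem 4. Constants $C,c$ may change from line to line. They are absolute in Appendix B. Elsewhere they may depend on $L$ and on the constants of the problem.

## Appendix A: Approximation of ground state properties at initialization

Set

$$\epsilon'=\frac{\epsilon}{4A},\qquad \sigma=\frac{6C_1\tilde m}{\epsilon'},\qquad B=(3R)^L(2\sigma)^{\tilde m}, \tag{6}$$

where $R$ is the smallest zero of the cosine above $C_2\sigma^2\tilde m$. For $C_2\ge8$ we have $(2\sigma)^{\tilde m}/\epsilon'\le(2\sigma)^{2\tilde m}\le e^{R/2}$. We can therefore fix $C_2\ge8$, depending only on $L$, so that

$$54LBe^{-R}\le\epsilon' . \tag{7}$$

By Lemma 1, $B=2^{\mathrm{polylog}(1/\epsilon)}$.

We drop the index $P$ in this appendix. The first lemma combines a Fourier representation [19] with sampling of random features [20].

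**Lemma 2.** *Let $W\ge2$, and let $\tau:[-1,1]^{\tilde m}\to[-1,1]$ have partial derivatives bounded by $C_1$. There is a vector $v$, depending on $\vartheta^0$, with $|v|\le B$ and*

$$|v\cdot\phi(x;\vartheta^0)-\tau(x)|\le\epsilon'+\Delta(x),\qquad \mathbb E\,\Delta(x)^2\le\frac{2L^2B^2}{W}$$

*for every $x$. The expectation is over the initialization.*

*Proof.* **Smoothing.** Extend $\tau$ to $\mathbb R^{\tilde m}$ by composing it with the projection onto the cube and multiplying by $(1-\operatorname{dist}(x,[-1,1]^{\tilde m}))_+$. The extension is bounded by one, supported in $[-2,2]^{\tilde m}$, and $2C_1\sqrt{\tilde m}$-Lipschitz. Let $G$ be its convolution with $\mathcal N(0,\sigma^{-2}I)$. Then $|G-\tau|\le2C_1\tilde m/\sigma=\epsilon'/3$. Fourier inversion gives

$$G(x)=\mathbb E_{\omega\sim\mathcal N(0,\sigma^2I)}\big[\gamma(\omega)e^{i\omega\cdot x}\big],\qquad \gamma(\omega)=\Big(\frac{\sigma}{\sqrt{2\pi}}\Big)^{\tilde m}\int\tau(x')e^{-i\omega\cdot x'}dx' .$$

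In particular $|\gamma|\le B_0:=(2\sigma)^{\tilde m}$.

**First layer.** Let $c_*=\int_{\mathbb R}\operatorname{sech}^2(t)e^{-it}dt=\pi/\sinh(\pi/2)>1$. Since $\cos R=0$, integration by parts gives

$$\int_{-R}^R\tanh(z+b)e^{-ib}db=ie^{-iR}\big(\tanh(R+z)-\tanh(R-z)\big)-i\int_{-R}^R\operatorname{sech}^2(z+b)e^{-ib}db .$$

The boundary term, and each of the two missing tails of the last integral, has modulus at most $1-\tanh(R-|z|)$. Hence

$$\Big|\frac i{c_*}\int_{-R}^R\tanh(z+b)e^{-ib}db-e^{iz}\Big|\le3\big(1-\tanh(R-|z|)\big).$$

Take $z=\omega\cdot x$, which is Gaussian with variance at most $\sigma^2\tilde m$. Splitting at $|z|=R/2$ bounds the expectation of the right side by $6e^{-R}+12e^{-R^2/(8\sigma^2\tilde m)}\le18e^{-R}$.

Let $\omega_j$ be the rows of $V^1$, and set

$$v^1_j=\frac{2R}{\sqrt W}\operatorname{Re}\frac{i\gamma(\omega_j)e^{-ib_j^1}}{c_*} .$$

Then $|v^1|\le2RB_0$, and $v^1\cdot\phi^1(x)$ is an average of $W$ independent terms bounded by $2RB_0$. Its mean is within $18B_0e^{-R}\le\epsilon'/3$ of $G(x)$. Its variance is at most $B^2/W$.

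**Further layers.** Put $v^k=RW^{-1/2}V^kv^{k-1}$. Then $|v^k|\le3R|v^{k-1}|$, so $v=v^L$ satisfies $|v|\le B$.

Condition on the earlier layers, and ignore the redrawing of $V^k$ for the moment. With $V_j^k$ denoting its rows,

$$v^k\cdot\phi^k=\frac RW\sum_{j=1}^W(V_j^k\cdot v^{k-1})\tanh(V_j^k\cdot\phi^{k-1}+b_j^k).$$

This has variance at most $B^2/W$. Gaussian integration by parts, followed by averaging over the bias, shows that its mean is

$$(v^{k-1}\cdot\phi^{k-1})\;\mathbb E\tanh(R+z),\qquad z\sim\mathcal N(0,|\phi^{k-1}|^2).$$

Since $1-\tanh t\le2e^{-2t}$ and $|\phi^{k-1}|\le1$, this mean is within $15Be^{-2R}$ of $v^{k-1}\cdot\phi^{k-1}$.

A standard Gaussian $W\times W$ matrix has norm above $3\sqrt W$ with probability at most $e^{-W/2}\le1/2$ [21]. The redrawing therefore at most doubles the mean squared deviation from the mean just computed.

By (7), the systematic errors of the further layers add up to at most $\epsilon'/3$. Let $\Delta(x)$ be the sum of the absolute values of the $L$ deviations from the means. Each has second moment at most $2B^2/W$, which proves the lemma. ∎

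**Lemma 3.** *If $|\vartheta-\vartheta^0|\le1$, the first and second derivatives of $\phi(x;\vartheta)$ along any unit direction in $\vartheta$ have norm at most $C\tilde m/\sqrt W$.*

*Proof.* Let dots denote these derivatives, and put $z^k=V^k\phi^{k-1}+b^k$. Since $|\tanh'|,|\tanh''|\le1$,

$$|\dot\phi^k|\le W^{-1/2}|\dot z^k|,\qquad |\ddot\phi^k|\le W^{-1/2}\big(|\dot z^k|^2+|\ddot z^k|\big).$$

We have $|\dot z^1|\le\sqrt{\tilde m+1}$ and $\ddot z^1=0$. For $k\ge2$ the operator norm of $V^k$ is at most $4\sqrt W$, so

$$|\dot z^k|\le2+4\sqrt W|\dot\phi^{k-1}|,\qquad |\ddot z^k|\le2|\dot\phi^{k-1}|+4\sqrt W|\ddot\phi^{k-1}| .$$

Induction on $k$ gives $|\dot z^k|\le C\sqrt{\tilde m}$ and $|\ddot z^k|\le C\tilde m$. ∎

## Appendix B: Training error bound

This appendix is deterministic and applies to any data with $|y_\ell|\le1$. Write $\psi_P=S_P\phi_P$ and let $0<\lambda\le1/4$. We use two properties of the features, for every $P$.

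- **(F1)** $\|a\cdot\psi_P(\cdot\,;\vartheta_P^0)\|_N\le|a|$ for all $a$.
- **(F2)** For all $x$ and $|\vartheta_P-\vartheta_P^0|\le1$, the first and second derivatives of $\psi_P(x;\vartheta_P)$ along unit directions in $\vartheta_P$ have norm at most $\lambda^2$.

A subnetwork with $\pi_P=0$ never moves and contributes nothing, so we discard it.

**Theorem 5 (Convergence of gradient descent).** *There are absolute constants $c_0,C_0>0$ for which the following holds. Assume (F1) and (F2). Run gradient descent on (4) with $\eta=c_0\lambda$, starting from $w_P=\sqrt{\pi_P}$, $a_P=0$, $\vartheta_P=\vartheta_P^0$. Then the objective $\mathcal L_t$ after $t$ steps is nonincreasing, and*

$$0<w_{P,t}\le\sqrt{\pi_P}\,e^{\eta t},\qquad |a_{P,t}|\le w_{P,t}/2 . \tag{8}$$

*Moreover, let $p$ be any probability vector, with $D$ as in (1), and let*

$$f^\circ=\sum_Pp_P\,a_P^\circ\cdot\psi_P(\cdot\,;\vartheta_P^0),\qquad \sum_Pp_P|a_P^\circ|^2\le B_*^2,\qquad B_*\ge1 .$$

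*If $\eta T\ge D/\lambda+1/\lambda^2$, then*

$$\mathcal L_T\le\tfrac12\|f^\circ-y\|_N^2+C_0B_*\sqrt\lambda . \tag{9}$$

*Proof.* Put $r=f-y$ and $g_P=\frac1N\sum_\ell r(x_\ell)\psi_P(x_\ell;\vartheta_P)$.

**Step 1: descent.** Consider the convex set

$$\mathcal K=\{\|w\|\le2\lambda^{-1/2},\ \|\Theta-\Theta^0\|\le1\}.$$

On $\mathcal K$, (F1) and (F2) give $\|a\cdot\psi_P\|_N\le\sqrt2|a|$. Along a unit direction $(\dot w,\dot a,\dot\vartheta)$, the Cauchy–Schwarz inequality gives

$$\|\dot f\|_N\le\sum_P\Big(\sqrt2|\dot w_P||a_P|+\sqrt2|w_P||\dot a_P|+\lambda^2|w_P||a_P||\dot\vartheta_P|\Big)\le C\lambda^{-1/2},$$

$$\|\ddot f\|_N\le\sum_P\Big(2\sqrt2|\dot w_P||\dot a_P|+2\lambda^2\big(|\dot w_P||a_P|+|w_P||\dot a_P|\big)|\dot\vartheta_P|+\lambda^2|w_P||a_P||\dot\vartheta_P|^2\Big)\le C .$$

Also $\|r\|_N\le C\lambda^{-1/2}$ on $\mathcal K$. The Hessian of $\mathcal L$ therefore has norm at most $C/\lambda$ on $\mathcal K$, whatever the number of subnetworks.

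Initially $\mathcal L_0\le\frac12+\frac\lambda2\le1$. At any point with $\mathcal L\le1$,

$$\|r\|_N\le\sqrt2,\qquad\|w\|^2\le2/\lambda,\qquad\|\Theta-\Theta^0\|\le\tfrac12,\qquad|g_P|\le2, \tag{10}$$

and $\|\nabla\mathcal L\|\le C\lambda^{-1/2}$. For small $c_0$, a gradient step from such a point has length at most $1/2$, so it stays in $\mathcal K$. Taylor's theorem then shows that it lowers $\mathcal L$ by at least $\frac\eta2\|\nabla\mathcal L\|^2$. By induction, (10) holds at all times and

$$\eta\sum_{t\ge0}\|\nabla\mathcal L_t\|^2\le2 . \tag{11}$$

The bound on $\dot f$, together with (F2) and (10), gives $|g_{P,t+1}-g_{P,t}|\le C\lambda^{-1/2}\eta\|\nabla\mathcal L_t\|$. Hence, for every $P$,

$$\frac1\eta\sum_{t\ge0}|g_{P,t+1}-g_{P,t}|^2\le\frac C\lambda . \tag{12}$$

**Step 2: an invariant cone.** Fix $P$ and omit it from the notation. Put $u_t=a_t/w_t$ and $\kappa_t=\lambda+g_t\cdot u_t$. The updates are

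$$w_{t+1}=(1-\eta\kappa_t)w_t,\qquad a_{t+1}=a_t-\eta w_t(8u_t+g_t).$$

Suppose $w_t>0$ and $|u_t|\le1/2$, as is true for $t=0$. Then $-1\le\kappa_t\le2$, so $(1-2\eta)w_t\le w_{t+1}\le(1+\eta)w_t$. For $\eta\le1/8$,

$$|a_{t+1}|\le w_t\Big(\frac{1-8\eta}2+2\eta\Big)\le\frac{w_{t+1}}2 .$$

This proves (8).

**Step 3: correlation with the residual forces growth.** Let $q_t=w_t^2-|a_t|^2$. Then $\frac34w_t^2\le q_t\le w_t^2$ and $q_0=\pi_P$. The terms containing $g_t$ cancel to first order in $\eta$:

$$q_{t+1}-q_t=\eta w_t^2\big(16|u_t|^2-2\lambda\big)+\mathcal O(\eta^2w_t^2).$$

Therefore $\log(q_{t+1}/q_t)\ge16\eta|u_t|^2-3\eta\lambda-C\eta^2$. Summing and using $\eta\le\lambda$ gives

$$16\,\eta\sum_{t<T}|u_t|^2\le\log\frac{w_T^2}{\pi_P}+C\lambda\eta T . \tag{13}$$

We next bound $g_t$ in terms of $u_t$. The updates give

$$u_{t+1}-u_t=-\frac{\eta\,\big(g_t+(8-\kappa_t)u_t\big)}{1-\eta\kappa_t}=-\eta\big(g_t+(8-\kappa_t)u_t\big)+\mathcal O(\eta^2).$$

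Take the inner product with $g_t$ and use $9|g_t||u_t|\le\frac12|g_t|^2+41|u_t|^2$. This yields

$$\frac\eta2|g_t|^2\le-g_t\cdot(u_{t+1}-u_t)+41\eta|u_t|^2+C\eta^2 .$$

Since $u_0=0$, summation by parts and (12) give

$$-\sum_{t<T}g_t\cdot(u_{t+1}-u_t)=-g_{T-1}\cdot u_T+\sum_{t=1}^{T-1}(g_t-g_{t-1})\cdot u_t\le1+\eta\sum_{t<T}|u_t|^2+\frac C\lambda .$$

Consequently,

$$\eta\sum_{t<T}|g_t|^2\le96\,\eta\sum_{t<T}|u_t|^2+\frac C\lambda+C\lambda\eta T\le6\log\frac{w_T^2}{\pi_P}+\frac C\lambda+C\lambda\eta T,$$

where the last step uses (13).

Now average over $P$ with the weights $p_P$. By Jensen's inequality and (10),

$$\sum_Pp_P\log\frac{w_{P,T}^2}{\pi_P}=D+\sum_Pp_P\log\frac{w_{P,T}^2}{p_P}\le D+\log\frac2\lambda .$$

Dividing by $\eta T\ge D/\lambda+1/\lambda^2$, we obtain

$$\frac1T\sum_{t<T}\sum_Pp_P|g_{P,t}|^2\le C\lambda . \tag{14}$$

**Step 4: small correlations imply a small objective.** Fix a time $t$. Let $Q$ be the sum of the two penalties in (4), and put $\theta=(w,\Theta-\Theta^0)$. Then $\|\theta\|\le C\lambda^{-1/2}$ and $\theta\cdot\nabla Q=2Q$.

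The network is bilinear in $w$ and $a$, and $a$ starts at zero. By (F2), the hidden weights contribute at most $C\lambda^2\sum_P|w_P||a_P|\le C\lambda^{3/2}$ to $\theta\cdot\nabla\frac12\|r\|_N^2$. Hence

$$\theta\cdot\nabla\mathcal L=2\langle r,f\rangle_N+2Q+\mathcal O(\lambda^{3/2}),$$

and so

$$\langle r,f\rangle_N+Q\le C\lambda^{-1/2}\|\nabla\mathcal L\|+C\lambda^{3/2}.$$

Again by (F2),

$$|\langle r,f^\circ\rangle_N|\le\sum_Pp_P|a_P^\circ|\big(|g_P|+\sqrt2\lambda^2\big)\le B_*\Big(\sum_Pp_P|g_P|^2\Big)^{1/2}+\sqrt2B_*\lambda^2 .$$

Insert these two bounds into

$$\|r\|_N^2=\langle r,f\rangle_N-\langle r,f^\circ\rangle_N+\langle r,f^\circ-y\rangle_N ,$$

and bound the last term by $\frac12\|r\|_N^2+\frac12\|f^\circ-y\|_N^2$. The result is

$$\mathcal L_t\le\frac12\|f^\circ-y\|_N^2+B_*\Big(\sum_Pp_P|g_{P,t}|^2\Big)^{1/2}+C\lambda^{-1/2}\|\nabla\mathcal L_t\|+CB_*\lambda^{3/2}. \tag{15}$$

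Average (15) over $t<T$. The left side is at least $\mathcal L_T$. By (14), the second term on the right averages to at most $CB_*\sqrt\lambda$. By (11) and $\eta T\ge\lambda^{-2}$, the third averages to at most $C\sqrt\lambda$. This proves (9). ∎

## Appendix C: Prediction error bound

### 1. Complexity of the reachable networks

For a class $\mathcal H$ of functions, its empirical Rademacher complexity is

$$\mathfrak R(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1N\sum_\ell\varsigma_\ell h(x_\ell),$$

where the $\varsigma_\ell$ are independent uniform signs.

We use a standard bound [22]. Suppose a loss takes values in $[0,b]$ and is $b'$-Lipschitz in the prediction, and suppose $\mathfrak R(\mathcal H)\le\bar{\mathfrak R}$ for every sample. Then, with probability at least $1-\delta/2$, the expected loss of every $h\in\mathcal H$ exceeds its empirical loss by at most

$$2b'\,\bar{\mathfrak R}+b\sqrt{\frac{\log(2/\delta)}{2N}} .$$

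**Lemma 4.** *For each $P$, let $\mathcal Z_P$ be a class of functions bounded by $K$ with $\mathfrak R(\mathcal Z_P)\le\Gamma/\sqrt N$. For $\Lambda,s\ge1$, let*

$$\mathcal H=\Big\{\sum_P\mu_Pz_P:\ z_P\in\mathcal Z_P,\ \ 0\le\mu_P\le e^s\pi_P,\ \ \sum_P\mu_P\le\Lambda\Big\}.$$

*Then $\mathfrak R(\mathcal H)\le\Lambda(\Gamma+4K\sqrt s)/\sqrt N$.*

*Proof.* Let $\xi_P=\sup_{z\in\mathcal Z_P}\frac1N\sum_\ell\varsigma_\ell z(x_\ell)$. Changing one sign changes $\xi_P$ by at most $2K/N$. McDiarmid's inequality gives

$$\Pr\big[\xi_P>\Gamma/\sqrt N+t\big]\le e^{-Nt^2/(2K^2)}\qquad(t\ge0).$$

Put $\xi_0=(\Gamma+K\sqrt{2s})/\sqrt N$. Integrating the tail bound gives $\mathbb E(\xi_P-\xi_0)_+\le2Ke^{-s}/\sqrt N$. For every admissible $\mu$,

$$\sum_P\mu_P\xi_P\le\Lambda\xi_0+e^s\sum_P\pi_P(\xi_P-\xi_0)_+ .$$

The right side does not depend on $\mu$, and its expectation is at most $\Lambda\xi_0+2K/\sqrt N$. ∎

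### 2. Proof of Theorem 3

We treat the two versions together, using the following values.

| | $B_*$ | $\Gamma$ | $K_1$ | $K_2$ |
|---|---|---|---|---|
| plain | $AB$ | $1$ | $1$ | $\Lambda$ |
| whitened | $2A$ | $B$ | $50/\lambda$ | $1$ |

We may assume $C_0\ge1$. The remaining hyperparameters are

$$\lambda=\Big(\frac{\epsilon}{100\,C_0B_*}\Big)^2,\quad \Lambda=\frac\epsilon\lambda,\quad \eta=c_0\lambda,\quad T=\Big\lceil\frac{\bar D+1/\lambda}{\eta\lambda}\Big\rceil,\quad W=\Big\lceil\frac{C\Gamma^2\tilde m^2}{\lambda^4}+\frac{4L^2B^2}{\delta\epsilon'^2}\Big\rceil . \tag{16}$$

In both versions $S_P$ has operator norm at most $\Gamma$. Property (F1) follows from $|\phi_P|\le1$ in the plain version, and from the definition of $S_P$ in the whitened version. Property (F2) follows from Lemma 3 and the choice of $W$. Both hold for every $P$ with certainty, so no union bound over $P$ is needed.

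**The training objective is small.** Let $v_P$ and $\Delta_P$ be given by Lemma 2 for $\tau_P$. By Markov's inequality, $\sum_Pp_P\|\Delta_P\|_N^2\le\epsilon'^2$ with probability at least $1-\delta/2$. On this event,

$$\sum_Pp_P\,\|v_P\cdot\phi_P(\cdot\,;\vartheta_P^0)-\tau_P\|_N^2\le(2\epsilon')^2 . \tag{17}$$

Choose $a_P^\circ=\|\alpha\|_1\operatorname{sign}(\alpha_P)S_P^{-1}v_P$, so that $f^\circ=\sum_P\alpha_Pv_P\cdot\phi_P(\cdot\,;\vartheta_P^0)$. By (17), Lemma 1 and the accuracy of the labels,

$$\|f^\circ-y\|_N\le2A\epsilon'+\epsilon/2+\epsilon=2\epsilon .$$

In the plain version $|a_P^\circ|\le AB$. In the whitened version,

$$|S_P^{-1}v_P|^2=\|v_P\cdot\phi_P(\cdot\,;\vartheta_P^0)\|_N^2+B^{-2}|v_P|^2,$$

and by (17) its $p$-average is at most $(1+2\epsilon')^2+1\le4$. Thus $\sum_Pp_P|a_P^\circ|^2\le B_*^2$ in both versions.

Theorem 5 now gives $\mathcal L_T\le2\epsilon^2+\epsilon/100\le0.03\,\epsilon$. Since $\epsilon\le0.1\sqrt\epsilon$, the trained network satisfies

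$$\|f-f_*\|_N\le\sqrt{0.06\,\epsilon}+\epsilon\le0.35\sqrt\epsilon,\qquad\|w\|^2\le\Lambda . \tag{18}$$

**The predictor is close to a fixed class.** Condition on the initialization and define

$$\mathcal Z_P=\big\{[v\cdot\phi_P(\cdot\,;\vartheta_P^0)]_{K_1}:\ |v|\le\Gamma\big\}.$$

This class does not depend on the data. The contraction inequality and the standard bound for linear functions [22] give $\mathfrak R(\mathcal Z_P)\le\Gamma/\sqrt N$. Let $\mathcal H$ be the class of Lemma 4 with $s=2\eta T$.

For the trained weights, put

$$\mu_P=w_P^2,\qquad z_P=\frac{a_P}{w_P}\cdot\psi_P(\cdot\,;\vartheta_P^0),\qquad f^0=\sum_P\mu_Pz_P,\qquad h^0=\Big[\sum_P\mu_P[z_P]_{K_1}\Big]_{K_2}.$$

By (8) and (18), the sum inside the outer truncation belongs to $\mathcal H$. In the plain version neither truncation has any effect, because $|a_P|\le w_P/2$ and $|\phi_P|\le1$. In both versions, (F2) gives, for every $x$,

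$$|f(x)-f^0(x)|,\ \ |\hat h(x)-h^0(x)|\ \le\ \Lambda\lambda^2=\epsilon\lambda\le0.025\sqrt\epsilon . \tag{19}$$

In the whitened version, the inner truncation changes little on the training set. Indeed, $|z-[z]_{K_1}|\le z^2/K_1$, and $\|z_P\|_N\le1/2$ by (F1). Since $h^0$ and $[f^0]_1$ take values in $[-1,1]$,

$$\|h^0-[f^0]_1\|_N^2\le\frac2N\sum_\ell\big|h^0(x_\ell)-[f^0(x_\ell)]_1\big|\le\frac2{K_1}\sum_P\mu_P\|z_P\|_N^2\le\frac\epsilon{100}.$$

Truncation at $K_2\ge1$ cannot increase the distance to $f_*$. So in both versions

$$\|h^0-f_*\|_N\le(0.35+0.025+0.1)\sqrt\epsilon\le\tfrac12\sqrt\epsilon .$$

**Generalization.** The loss $([z]_{K_2}-f_*(x))^2$ is at most $4K_2^2$ and is $4K_2$-Lipschitz in $z$. By Lemma 4, with probability at least $1-\delta/2$, the expected loss exceeds the empirical loss by at most $\epsilon/4$ throughout $\mathcal H$, provided

$$N\ge\frac C{\epsilon^2}\Big(K_2^2\Lambda^2\big(\Gamma^2+K_1^2s\big)+K_2^4\log\frac2\delta\Big). \tag{20}$$

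Then $\mathbb E_{\mathcal D}|h^0-f_*|^2\le\epsilon/2$, and (19) gives (2). The two failure probabilities add up to at most $\delta$.

In the plain version $1/\lambda$ and $\Lambda$ are $2^{\mathrm{polylog}(1/\epsilon)}$, and $s=\mathcal O(\bar D/\lambda+1/\lambda^2)$. Equations (16) and (20) give part (a).

In the whitened version $\lambda=\Theta(\epsilon^2)$, $\Lambda=\Theta(\epsilon^{-1})$, $K_1=\Theta(\epsilon^{-2})$ and $s=\mathcal O(\bar D\epsilon^{-2}+\epsilon^{-4})$. The right side of (20) is then

$$\mathcal O\big(\bar D\epsilon^{-10}+\epsilon^{-12}+B^2\epsilon^{-4}+\epsilon^{-2}\log(1/\delta)\big),$$

which gives part (b).

**Later iterates.** Suppose $\pi$ is uniform and $\bar D=\log M$. Then $s\ge\log(M\Lambda)$, so the constraint $\mu_P\le e^s\pi_P$ follows from $\sum_P\mu_P\le\Lambda$. The objective is nonincreasing, so (18) holds at all later times. The argument above therefore applies to every later iterate, with the same class $\mathcal H$.

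### 3. Computational time for training

One gradient step costs $\mathcal O(MNW^2)$ operations. Computing the whitening matrices costs $\mathcal O(M(NW^2+W^3))$. Inserting $M=\mathcal O(n)$ and the values of $N$, $T$ and $W$ gives the stated running time. This completes the proof of Theorem 3. ∎

## Appendix D: Proofs of the lower bounds

For $t$ uniform on $[-1,1]$, we have $\mathbb E\,\zeta(t)=0$ and $\mathbb E\,\zeta(t)^2=v=1-\arctan 1>1/5$.

*Proof of Theorem 4(a).* Let $b=\lfloor n/(kJ)\rfloor\ge1$. Choose disjoint blocks $\mathcal B_{ij}$ of $b$ qubits each, for $i\le k$ and $j\le J$. Under $\mathcal D$, all coordinates in $\mathcal B_{ij}$ equal a common variable $t_{ij}$. These variables and the remaining coordinates are independent and uniform on $[-1,1]$. If $J=\lfloor n/k\rfloor$, then $b=1$ and $\mathcal D$ is uniform.

For $\mathbf j\in\{1,\dots,J\}^k$, define

$$O_{\mathbf j}=\frac1{kb}\sum_{i=1}^k\ \sum_{q\in\mathcal B_{ij_i}}X_q .$$

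Its expectation value is $f_{\mathbf j}=\frac1k\sum_i\zeta(t_{ij_i})$. It has norm one, and $D=\log(M/(kb))\le\log J+\log(2M/n)$.

Writing $d_H$ for the Hamming distance, we have

$$\mathbb E_{\mathcal D}|f_{\mathbf j}-f_{\mathbf j'}|^2=\frac{2v}{k^2}\,d_H(\mathbf j,\mathbf j').$$

If one predictor has error at most $\epsilon$ for both observables, the left side is at most $4\epsilon$. Then $d_H(\mathbf j,\mathbf j')\le2\epsilon k^2/v\le k/2$. A single predictor is therefore accurate for at most $2^kJ^{k/2}$ of the $J^k$ observables.

Round each label to the nearest multiple of $2\epsilon$. These labels are admissible and take at most $2/\epsilon$ values. Fix the learner's randomness and any random inputs. Its output is then determined by the sequence of labels, even if it chooses inputs adaptively. So it has at most $(2/\epsilon)^N$ possible outputs.

For uniformly random $\mathbf j$, the probability of achieving (2) is thus at most $(2/\epsilon)^N2^kJ^{-k/2}$. If this is at least $1/2$, then

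$$N\log\frac2\epsilon\ge\frac k2\log J-(k+1)\log2\ge\frac k6\log J,$$

where the last step uses $J\ge64$. ∎

*Proof of Theorem 4(b).* This is a standard dimension argument; compare [23]. The functions $e_j=\zeta(x_j)/\sqrt v$ are orthonormal in $L^2(\mathcal D)$. If $\Pi$ is the orthogonal projection onto the learner's subspace, then $\sum_j\|\Pi e_j\|^2\le N$.

Error at most $\epsilon$ on $X_j$ requires $\|\Pi e_j\|^2\ge1-\epsilon/v\ge2/3$. For each choice of subspace, this holds for at most $3N/2$ indices $j$. The law of the subspace does not depend on $j$. Summing the success probabilities over $j$ therefore gives $n/2\le3N/2$. ∎
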